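# Sharp Hölder Continuity of the Goldstein Subdifferential at Almost Every Point

Claude

*Autonomous unpublished manuscript*

We determine how far the Goldstein subdifferential of a locally Lipschitz function on $\mathbb R^n$ can be from continuous. For every positive radius, its pointwise Hölder exponent in the Hausdorff metric is at least $2/(n+1)$ almost everywhere. For $0\le\alpha\le 2/(n+1)$, the points with exponent at most $\alpha$ form a set of Hausdorff dimension at most $n-1+(n+1)\alpha/2$. For each $n\ge2$, a single convex function attains all these bounds at all radii in $[1,2]$. The distance from the origin to the Goldstein subdifferential behaves better: for almost every radius, it has locally bounded variation and is differentiable almost everywhere. This holds for every function and every positive radius if and only if $n\le2$.

## 1. Introduction

The Goldstein subdifferential [1] is the convex hull of the Clarke subgradients [2] taken over a ball of radius $\varepsilon$. Its distance from the origin is a standard stationarity measure in nonsmooth nonconvex optimization, in particular in complexity theory [3, 4].

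In the bundle method of Shen, Li, and Pang [5], the oracle itself returns Goldstein subgradients of an unknown radius. The stopping test therefore concerns a ball larger than the prescribed one, and it is natural to ask how much the Goldstein subdifferential changes when the ball is perturbed. It is stated in passing in [5, Section 2] that the map is inner as well as outer semicontinuous. This cannot hold everywhere: for $f(x)=|x|$, the set is $[-1,1]$ at $x=\varepsilon$ and $\{1\}$ for $x>\varepsilon$. We ask at which points it does hold, and with what modulus.

For a finite convex function, the $\varepsilon$-subdifferential of convex analysis is locally Lipschitz [6]. For the Goldstein subdifferential, outer semicontinuity and Fort's theorem [7] give continuity on a residual set. The rectifiability of boundaries of parallel sets [8], applied to support functions, can be used to see that the remaining set is small. Neither argument gives a modulus. The works [9, 10] study the growth of Goldstein subgradients near a minimizer as the radius shrinks. We know of no earlier modulus of continuity at a fixed radius for general Lipschitz functions.

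In this work, we show that the best exponent valid almost everywhere is $2/(n+1)$, and we find the largest possible dimension of the set on which each smaller exponent occurs. Convexity improves none of these bounds. We also show that the stationarity measure has no exceptional radii in the plane but can have them from dimension three on. Section 2 fixes notation and proves two geometric lemmas. Section 3 establishes the continuity estimates, and Section 4 proves their sharpness. Section 5 treats the stationarity measure. Section 6 concludes.

## 2. Preliminary Results

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $B$ be the closed Euclidean unit ball, and put $p=(n+1)/2$. The Clarke subdifferential $\partial f$ has closed graph, and $\partial f(y)$ is the convex hull of the limits at $y$ of gradients taken outside any given null set [2]. For $\varepsilon>0$, write

$$K_\varepsilon(x)=\operatorname{conv}\partial f(x+\varepsilon B),\qquad m_\varepsilon(x)=\operatorname{dist}(0,K_\varepsilon(x)).\tag{1}$$

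The set $K_\varepsilon(x)$ is compact. The function $m_\varepsilon$ is lower semicontinuous, hence Borel. Our regularity statements are local, so in their proofs we may assume that $f$ is globally $L$-Lipschitz. The letter $C$ denotes constants depending only on $n$.

If $|\tilde x-x|+|\tilde\varepsilon-\varepsilon|\le h<\varepsilon$, then

$$K_{\varepsilon-h}(x)\subset K_{\tilde\varepsilon}(\tilde x)\subset K_{\varepsilon+h}(x).\tag{2}$$

Writing $d_H$ for the Hausdorff distance, we obtain

$$d_H\big(K_{\tilde\varepsilon}(\tilde x),K_\varepsilon(x)\big)\le\omega(x,h):=d_H\big(K_{\varepsilon+h}(x),K_{\varepsilon-h}(x)\big).\tag{3}$$

The pointwise Hölder exponent of a locally bounded map $T$ into a metric space is

$$\alpha(T,x)=\sup\{\alpha\ge0\mid d(T(\tilde x),T(x))=O(|\tilde x-x|^\alpha)\text{ as }\tilde x\to x\}.\tag{4}$$

We write $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

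The first lemma uses an outer parallel body, a device familiar from polytope approximation [11].

**Lemma 1.** *Let $0<a\le2L$ and $g_1,\dots,g_N\in LB$. If each $g_j$, $j\ge2$, has distance at least $a$ from $\operatorname{conv}\{g_1,\dots,g_{j-1}\}$, then $N\le C(L/a)^p$.*

*Proof.* The sets $P_j=\operatorname{conv}\{g_1,\dots,g_j\}+2LB$ increase and lie in $3LB$. For $j\ge2$, choose a unit vector $u$ with $\langle u,g_j-g_i\rangle\ge a$ for all $i<j$. The cap

$$\{z\in g_j+2LB\mid\langle u,z-g_j\rangle>2L-a\}$$

lies in $P_j\setminus P_{j-1}$. It contains the interior of a cone of height $a$ and base radius $\sqrt{2La}$, so its volume is at least $a^pL^{(n-1)/2}/C$. Summing these volumes proves the claim. □

**Lemma 2.** *Let $|e|=1$, $0<\kappa\le1$, and $h>0$. Suppose that $|y-x|\le\varepsilon+h$ and $\langle y-x,e\rangle\ge\kappa|y-x|$. If $4h/\kappa\le\tau\le\kappa\varepsilon/2$, then $|y-(x+\tau e)|\le\varepsilon-h$.*

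*Proof.* With $r=|y-x|$, the squared distance is at most $r^2-2\kappa r\tau+\tau^2$. This is convex in $r$, so it suffices to check $r=0$ and $r=\varepsilon+h$. At $r=0$, use $\tau\le\varepsilon/2$ and $h\le\varepsilon/8$. At $r=\varepsilon+h$, the expression is at most $(\varepsilon+h)^2-\kappa\varepsilon\tau\le(\varepsilon-h)^2$. □

## 3. Continuity Analysis

As the center moves along a short segment, a subgradient that enters through the front of the ball stays inside. Lemma 1 then limits the number of large changes.

**Lemma 3.** *Let $f$ be $L$-Lipschitz, let $Q$ be a coordinate cube of side $\varepsilon$, and let $0<h<\varepsilon$ and $0<a\le2L$. The set $\{x\in Q\mid\omega(x,h)>a\}$ can be covered by at most*

$$C(\varepsilon/h)^{n-1}(L/a)^p\tag{5}$$

*cubes of side $h$.*

*Proof.* Put $H=(1+\sqrt n)h$ and $\kappa=n^{-1/2}$. If $H>\varepsilon/2$, we simply cover all of $Q$, so assume $H\le\varepsilon/2$.

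Call $z\in h\mathbb Z^n$ *bad* if the cube of side $h$ centered at $z$ meets the set in question. By (2), $\omega(z,H)>a$. The distance to a convex set is a convex function, so there are $y\in z+(\varepsilon+H)B$ and $g\in\partial f(y)$ with

$$\operatorname{dist}(g,K_{\varepsilon-H}(z))>a.\tag{6}$$

Assign to $z$ a direction $e\in\{\pm e_1,\dots,\pm e_n\}$ with $\langle y-z,e\rangle\ge\kappa|y-z|$.

The bad points with a given direction $e$ lie on at most $C(\varepsilon/h)^{n-1}$ lines parallel to $e$. Cut the relevant part of each line into at most $C$ pieces of length at most $\kappa\varepsilon/2$. Split the lattice points in each piece into at most $C$ residue classes of spacing at least $4H/\kappa$.

List the bad points with direction $e$ in one class as $z_1,\dots,z_N$, ordered along $e$, and let $g_1,\dots,g_N$ be their subgradients. Lemma 2 gives $g_i\in K_{\varepsilon-H}(z_j)$ for $i<j$. By (6) and Lemma 1, $N\le C(L/a)^p$. Summing over the classes and directions gives (5). □

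**Theorem 4.** *For every locally Lipschitz $f$ on $\mathbb R^n$ and every $\varepsilon>0$, the following conclusions hold.*

(i) *The map $(\tilde x,\tilde\varepsilon)\mapsto K_{\tilde\varepsilon}(\tilde x)$ is continuous at $(x,\varepsilon)$ for all $x$ outside a set of $\sigma$-finite $\mathcal H^{n-1}$ measure.*

(ii) *For $0\le\alpha\le2/(n+1)$,*

$$\dim\{x\mid\alpha(K_\varepsilon,x)\le\alpha\}\le n-1+\frac{n+1}{2}\,\alpha.\tag{7}$$

(iii) *$\alpha(K_\varepsilon,x)\ge2/(n+1)$ for almost every $x$.*

*Proof.* (i) By Lemma 3, the set of $x\in Q$ with $\omega(x,h)>a$ for all small $h$ has $\mathcal H^{n-1}$ measure at most $C\varepsilon^{n-1}(L/a)^p$. Take a countable union over cubes and over values of $a$ tending to zero. Outside this union, $\omega(x,h)\to0$, and (3) applies.

(ii) Let $\beta>\alpha$. If $\alpha(K_\varepsilon,x)\le\alpha$, then (3) shows that $\omega(x,2^{-k})>2^{-k\beta}$ for infinitely many $k$. For each large $k$, the points of $Q$ satisfying this inequality are covered by $O(2^{k(n-1+p\beta)})$ cubes of side $2^{-k}$. The upper limit of these sets therefore has zero $\mathcal H^s$ measure for every $s>n-1+p\beta$. Let $\beta\downarrow\alpha$.

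(iii) The right side of (7) is less than $n$ whenever $\alpha<1/p$. □

**Remark 5.** Suppose that $f$ is $L$-Lipschitz and that the oracle of [5] has radius error at most $h<\varepsilon$. A convex combination $g^*$ of its answers at points of $x+\varepsilon B$ belongs to $K_{\varepsilon+h}(x)$. By Lemma 3, the test $|g^*|\le\delta$ implies $m_\varepsilon(x)\le\delta+a$ for all $x\in Q$ outside a set of relative volume at most $C(h/\varepsilon)(L/a)^p$. This estimate concerns volume and does not locate the iterates of an algorithm.

## 4. The Construction of an Extremal Function

Let $n\ge2$ and write $y=(y',y_n)$. We insert small cones into the paraboloid $|y|^2/2$, arranged in vertical columns. The index $k$ runs over $k\ge k_0$, where $k_0$ is sufficiently large in terms of $n$.

**Construction 6.**

*Step 1 (columns).* Put $a_k=4^{-k}$. The *basic columns* of stage $k$ are the points of

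$$\Big[\frac1{n(2k+1)},\frac1{2nk}\Big]^{n-1}\cap\,2^{2-k}\mathbb Z^{n-1}.$$

Their number is $N_k=2^{k(n-1)+o(k)}$. The *columns* of stage $k$ are their translates by $n^{-1}\mathbb Z^{n-1}$. For large $k_0$, distinct columns $\xi,\tilde\xi$ of stages $k,j$ satisfy

$$|\xi-\tilde\xi|\ge4\sqrt{\max\{a_k,a_j\}}.\tag{8}$$

*Step 2 (centers).* Give each basic column of stage $k$ a phase $\theta\in[0,4a_k)$, shared by its translates. The *centers* over a column $\xi$ are the points $z=(\xi,\theta+4a_ki)$, $i\in\mathbb Z$. Each has radius $a_z=a_k$. The balls $z+a_zB$ are pairwise disjoint.

*Step 3 (function).* Define

$$f(y)=\frac12|y|^2-\frac12\sum_z\big(a_z-|y-z|\big)_+^2.\tag{9}$$

For $\varepsilon\in[1,2]$ and a center $z$ of stage $k$ with $|z'-x'|\le1/2$, we call

$$t=z_n-\sqrt{\varepsilon^2-|z'-x'|^2}\tag{10}$$

a *jump height* of stage $k$ for $(x',\varepsilon)$.

**Lemma 7.** *The function (9) is convex. If $t$ is a jump height of stage $k$ for $(x',\varepsilon)$, then for all sufficiently small $\tau>0$,*

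$$d_H\big(K_\varepsilon(x',t),K_\varepsilon(x',t-\tau)\big)\ge a_k.\tag{11}$$

*Proof.* The function $\psi(r)=r^2/2-(a-r)_+^2/2$ is convex and increasing on $[0,\infty)$, since $\psi'(r)=\max\{r,a\}$. If only one term of the sum in (9) is kept, the result is an affine function plus $\psi(|y-z|)$, which is convex. If finitely many terms are kept, the result is locally convex, hence convex, because the balls are disjoint. Thus $f$ is a pointwise limit of convex functions.

At a point $y$ outside all the open balls, $f$ touches $|\cdot|^2/2$ from below, so $\partial f(y)=\{y\}$. Inside the balls,

$$\partial f(z)=z+a_zB,\qquad\nabla f(y)=z+a_z\frac{y-z}{|y-z|}\quad(0<|y-z|<a_z).\tag{12}$$

Let $z$ be the center in (10) and $a=a_k$. Then $z+aB\subset K_\varepsilon(x',t)$. Put $\tilde x=(x',t-\tau)$, $R=|z-\tilde x|$, and $u=(z-\tilde x)/R$. For small $\tau>0$, we have $\varepsilon<R\le3$ and $u_n\ge1/2$. Every $y\in\tilde x+\varepsilon B$ therefore differs from $z$ and satisfies

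$$\langle y-z,u\rangle\le-|y-z|^2/6.\tag{13}$$

We claim that $\langle g-z,u\rangle\le0$ for every such $y$ and every $g\in\partial f(y)$. There are three cases.

(a) If $y$ lies in no open ball, or in the ball of $z$, then $g-z$ is a positive multiple of $y-z$, and (13) applies.

(b) If $y$ lies in a ball of radius $\tilde a$ over another column, then $|g-y|\le\tilde a$ by (12), and $|y-z|\ge3\sqrt{\tilde a}$ by (8). Hence $\langle g-z,u\rangle\le\tilde a-9\tilde a/6<0$.

(c) Suppose that $y$ lies in the ball of $\tilde z=z+4aie_n$ with $i\ne0$. If $i>0$, then $\langle y-z,u\rangle\ge2a-a>0$, contradicting (13). If $i<0$, then $g\in\tilde z+aB$ gives $\langle g-z,u\rangle\le-2a+a<0$.

Consequently, $z+au$ has distance at least $a$ from $K_\varepsilon(\tilde x)$. □

**Lemma 8.** *Put $h_k=k^2a_k/N_k=a_k^{p+o(1)}$. The phases can be chosen so that, for all $k\ge k_0$, $|x|\le k$, and $\varepsilon\in[1,2]$, some jump height of stage $k$ for $(x',\varepsilon)$ lies within $4h_k$ of $x_n$.*

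*Proof.* For large $k$, we have $h_k\le a_k\le1/4$. Choose the phases of stage $k$ independently and uniformly. Take an $h_k$-net of $kB\times[1,2]$ with $e^{O(k)}$ points.

At a net point $(x,\varepsilon)$, select for each basic column a translate within $\sqrt{n-1}/(2n)\le1/4$ of $x'$. This translate gives a jump height within $h_k$ of $x_n$ with probability $2h_k/(4a_k)=k^2/(2N_k)$. These $N_k$ events are independent, so all fail with probability at most $e^{-k^2/2}$. For large $k$, a union bound gives phases that succeed at every net point.

The expression (10) is $2$-Lipschitz in $(x',\varepsilon)$ on its domain. Passing from a net point to a point within distance $h_k$ stays in that domain and increases the discrepancy by at most $3h_k$. □

We now pass from dense jumps to the dimensions of the level sets of the exponent, following the pattern of Jaffard's analysis of Lévy processes [12]. We use two published results.

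(A1) *Mass transference* [13]. Let $t_i\in\mathbb R$, $r_i\downarrow0$, and $0<\beta\le1$. If almost every real $s$ satisfies $|s-t_i|\le r_i$ for infinitely many $i$, then the set of $s$ satisfying $|s-t_i|\le r_i^{1/\beta}$ for infinitely many $i$ has infinite $\mathcal H^\beta$ measure.

(A2) *Slicing* [14, Theorem 7.7]. For $A\subset\mathbb R^n$ and $0\le\beta\le1$, the upper integral over $x'$ of $\mathcal H^\beta\{s\mid(x',s)\in A\}$ is at most $C\mathcal H^{n-1+\beta}(A)$.

**Theorem 9.** *For every $n\ge2$, there is a convex function $f:\mathbb R^n\to\mathbb R$ such that, for every $\varepsilon\in[1,2]$,*

$$\alpha(K_\varepsilon,x)\le\frac2{n+1}\quad\text{for all }x\in\mathbb R^n,\tag{14}$$

*and*

$$\dim\{x\mid\alpha(K_\varepsilon,x)=\alpha\}=n-1+\frac{n+1}2\,\alpha\quad\text{for all }0\le\alpha\le\frac2{n+1}.\tag{15}$$

*Proof.* Take (9) with the phases of Lemma 8, and fix $\varepsilon$ and $x'$. Let $0<\beta\le1$ and $r_k=(4h_k)^{1/\beta}$. Suppose that $s$ lies within $r_k$ of a jump height of stage $k$ for infinitely many $k$. For each such $k$, (11) and the triangle inequality give $\tilde s$ with

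$$|\tilde s-s|\le2r_k,\qquad d_H\big(K_\varepsilon(x',\tilde s),K_\varepsilon(x',s)\big)\ge a_k/2.$$

Since $r_k=a_k^{p/\beta+o(1)}$, it follows that $\alpha(K_\varepsilon,(x',s))\le\beta/p$. For $\beta=1$, Lemma 8 shows that every $s$ qualifies. This proves (14).

Now let $0<\alpha\le1/p$ and $\beta=p\alpha$. Apply (A1) to the finitely many jump heights of stage $k$ in $[-k,k]$, with radii $4h_k$, listed stage by stage. Every vertical slice of $\{x\mid\alpha(K_\varepsilon,x)\le\alpha\}$ then has infinite $\mathcal H^\beta$ measure. By (A2), this set has infinite $\mathcal H^{n-1+\beta}$ measure. By (7), its subset on which the exponent is less than $\alpha$ is $\mathcal H^{n-1+\beta}$-null. Together with (7), this proves (15) for $\alpha>0$.

Finally, the exponent is zero at every jump height, and every vertical line contains one. So the set where the exponent is zero has dimension at least $n-1$, and (7) gives equality. □

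In particular, the Goldstein subdifferential of a convex function need not be pointwise Lipschitz anywhere, in contrast with [6].

## 5. Analysis of the Stationarity Measure

Call a radius $\varepsilon$ *regular* for $f$ if $m_\varepsilon$ has locally bounded variation and is differentiable almost everywhere. We use three standard facts from [15] and [16, 3.1.9].

- An integrable function whose translates by $w$ differ from it by $O(|w|)$ in $L^1_{\rm loc}$ has locally bounded variation.
- A function of locally bounded variation has locally finite essential variation on almost every line parallel to a coordinate axis.
- A function that is pointwise Lipschitz almost everywhere is differentiable almost everywhere (Stepanov's theorem).

For a finite set $A\subset LB$, put $M(A)=\operatorname{dist}(0,\operatorname{conv}A)$, with $M(\emptyset)=L$.

**Lemma 10.** *Let $A_0\subset\dots\subset A_N$ and $D_0\supset\dots\supset D_N$ be finite subsets of $LB\subset\mathbb R^2$. Then*

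$$\sum_{j=1}^N\big[M(A_{j-1}\cup D_j)-M(A_j\cup D_{j-1})\big]\le31L.\tag{16}$$

*Proof.* On the unit circle, define $\phi_A(v)=\min(\{L\}\cup\{\langle g,v\rangle\mid g\in A\})$. This function is $L$-Lipschitz in arc length, and $M(A)=\max\{0,\max\phi_A\}$. Put

$$\Phi(A,D)=M(A)+L\cdot\operatorname{length}\{v\mid\phi_A(v)>\phi_D(v)\}.$$

Then $0\le\Phi\le(1+2\pi)L$, and $\Phi$ does not increase when $A$ grows or $D$ shrinks. We claim that, for $A\subset A'$,

$$M(A\cup D)-M(A'\cup D)\le2\big[\Phi(A,D)-\Phi(A',D)\big].\tag{17}$$

Write the left side as $a=m-m'$, and assume $a>0$. Since $M(A)\ge m$, the claim holds if $M(A')\le m-a/2$. Otherwise, there are unit vectors $v,w$ with

$$\phi_A(v)\ge m,\qquad\phi_D(v)\ge m,\qquad\phi_{A'}(w)>m-a/2.$$

Because $\min\{\phi_{A'},\phi_D\}\le m'$ everywhere, we have $\phi_D(w)\le m'$.

The set $\{\phi_A\ge m-a/2\}$ contains $v$ and $w$. It is connected, being either the whole circle or an intersection of arcs shorter than $\pi$. It therefore contains an arc of length at least $a/(2L)$ on which $m'<\phi_D<m-a/2$. On this arc, $\phi_A>\phi_D>\phi_{A'}$. This proves (17).

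Let $M_j=M(A_j\cup D_j)$ and $\Phi_j=\Phi(A_j,D_j)$. The $j$th term of (16) equals

$$\big[M(A_{j-1}\cup D_j)-M_j\big]+\big[M_j-M_{j-1}\big]+\big[M_{j-1}-M(A_j\cup D_{j-1})\big].$$

By (17) and the monotonicity of $\Phi$, the first and last brackets are each at most $2(\Phi_{j-1}-\Phi_j)$. The sum is thus at most $4(1+2\pi)L+L<31L$. □

**Theorem 11.** *Let $f$ be locally Lipschitz on $\mathbb R^n$. Then almost every $\varepsilon>0$ is regular. If $n\le2$, then every $\varepsilon>0$ is regular.*

*Proof.* By (2), for $|w|\le h<\varepsilon$,

$$|m_\varepsilon(x+w)-m_\varepsilon(x)|\le m_{\varepsilon-h}(x)-m_{\varepsilon+h}(x).\tag{18}$$

For each ball $\Omega$, the function $\varepsilon\mapsto\int_\Omega m_\varepsilon$ is monotone. Wherever it is differentiable, the integral of (18) over $\Omega$ is $O(h)$. A countable exhaustion by balls gives locally bounded variation for almost every $\varepsilon$.

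By (2), the function $(x,\varepsilon)\mapsto-m_\varepsilon(x)$ is nondecreasing with respect to the cone $\{(w,\tau)\mid|w|\le\tau\}$. After a linear change of variables, it is nondecreasing in each coordinate. Such functions are differentiable almost everywhere [17]. Fubini's theorem completes the proof of the first assertion.

For the second, it suffices to take $n=2$, since a dummy variable can be added when $n=1$. Put $\kappa=\sin(\pi/8)$, and let $e$ range over the unit vectors at angles $0,\pi/4,\pi/2,3\pi/4$. Define $m_r^e(x)$ as in (1), using only those $y\in x+rB$ with $|\langle y-x,e\rangle|\ge\kappa|y-x|$. This function is again lower semicontinuous in $x$.

Each $y$ is excluded by at most one of the four directions. By Carathéodory's theorem, three points suffice to attain $m_r(x)$, so $m_r=\min_em_r^e$. The right side of (18) therefore equals $\max_e\Delta_e(x,h)$, where

$$\Delta_e(x,h)=\big(m_{\varepsilon-h}(x)-m^e_{\varepsilon+h}(x)\big)_+.$$

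Let $S$ be a segment parallel to $e$ of length $\kappa\varepsilon/2$. Take $z_1,\dots,z_N\in S$, ordered along $e$, and $h_j\in(0,\varepsilon)$ with $|z_i-z_j|\ge4\max\{h_i,h_j\}/\kappa$ for $i\ne j$. We claim that

$$\sum_j\Delta_e(z_j,h_j)\le31L.\tag{19}$$

Discard the zero terms. Choose a finite set of subgradients attaining $m^e_{\varepsilon+h_j}(z_j)$, and split it into $E_j^+$ and $E_j^-$ according to the sign of $\langle y-z_j,e\rangle$ at the base point $y$, assigning zero to $E_j^+$. Set $A_j=\bigcup_{i\le j}E_i^+$ and $D_j=\bigcup_{i>j}E_i^-$. Lemma 2, applied with $\pm e$ and $h=\max\{h_i,h_j\}$, gives $A_{j-1}\cup D_j\subset K_{\varepsilon-h_j}(z_j)$. Also, $E_j^+\cup E_j^-\subset A_j\cup D_{j-1}$. Each term of (19) is thus bounded by the corresponding term of (16), which proves the claim.

Apply (19) with all $h_j=h$ to progressions of step $4h/\kappa$, and integrate over their starting point. This gives $\int_S\Delta_e(\cdot,h)\le CLh$. By Fubini's theorem and (18), $m_\varepsilon$ has locally bounded variation.

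Next, consider the Borel set of $x$ such that $\Delta_e(x,h)>\lambda h$ for some $h=2^{-k}<\varepsilon$. Around each such $x\in S$, take the interval of radius $4h/\kappa$. Vitali's lemma gives a disjoint subfamily whose fivefold enlargements cover these points. By (19), their total length is at most $CL/\lambda$. Apply Fubini's theorem and let $\lambda\to\infty$. By (18), $m_\varepsilon$ is pointwise Lipschitz almost everywhere, and Stepanov's theorem applies. □

The counterexample in higher dimensions rests on the next lemma. The idea comes from vertical curves in the Heisenberg group, which Antonelli and Young [18] showed can have dimension greater than two. We give a direct construction by lacunary series.

**Lemma 12.** *For every $n\ge3$, there are $\gamma=\gamma_n\in(0,1)$, $c>0$, and continuous maps $v,q:[0,1]\to\mathbb R^n$ with $v_1\equiv1$ and*

$$\operatorname{sign}(s-t)\,\langle v(s),q(t)\rangle\ge c\,|s-t|^\gamma\qquad(s\ne t).\tag{20}$$

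*For all sufficiently large $n$, one may take $\gamma_n=20n^{-1/3}\log n$.*

*Proof.* Let $0<\gamma<1$, $b\ge2$, and $\theta\in[1,b]$. Put $\nu_j=\theta b^j$, $c_j=\nu_j^{-\gamma/2}$, and $\lambda=b^{-\gamma/2}$. Define

$$W(t)=X(t)+iY(t)=\sum_{j\ge0}c_je^{i\nu_jt},$$

$$Z(t)=t\sum_{j<0}\nu_j^{1-\gamma}-\sum_{j>l\ge0}c_jc_l\frac{\nu_j+\nu_l}{\nu_j-\nu_l}\sin((\nu_j-\nu_l)t),$$

$$P(s,t)=Z(s)-Z(t)+Y(s)X(t)-X(s)Y(t).$$

The series converge absolutely and uniformly on $[0,1]$, and $P$ is antisymmetric. Let $u=s-t>0$. Expanding gives

$$P(s,t)=u\sum_{j<0}\nu_j^{1-\gamma}+\sum_{j\ge0}\nu_j^{-\gamma}\sin(\nu_ju)+\sum_{j>l\ge0}c_jc_lR_{jl},\tag{21}$$

where, with $\nu^\pm=\nu_j\pm\nu_l$ and $\operatorname{sinc}x=(\sin x)/x$,

$$R_{jl}=\nu^+u\,\cos\frac{\nu^-(s+t)}2\Big[\operatorname{sinc}\frac{\nu^+u}2-\operatorname{sinc}\frac{\nu^-u}2\Big].$$

Since $\nu^+\le3\nu^-$, we have $|R_{jl}|\le8$. The bound $|\operatorname{sinc}'x|\le\min\{1,2/x\}$ also gives $|R_{jl}|\le12\nu_lu\min\{1,\nu_ju\}$. Hence

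$$c_jc_l|R_{jl}|\le12u^\gamma\chi_j\chi_l,\qquad\chi_j=\min\{\nu_ju,(\nu_ju)^{-1}\}^{\gamma/2}.$$

The numbers $\chi_j$, $j\in\mathbb Z$, form two geometric sequences of ratio $\lambda$. Their first terms are at most $1$ and have product $\lambda$. Thus $\sum_j\chi_j\le2/(1-\lambda)$ and $\sum_{j>l}\chi_j\chi_l\le3\lambda/(1-\lambda)^2$. Using $x\ge\sin x$ for the terms of (21) with $j<0$, we obtain

$$P(s,t)\ge u^\gamma\Big[G(\theta u)-\frac{36\lambda}{(1-\lambda)^2}\Big],\qquad|W(s)-W(t)|\le\frac{4u^{\gamma/2}}{1-\lambda},\tag{22}$$

where $G(u)=\sum_{j\in\mathbb Z}(b^ju)^{-\gamma}\sin(b^ju)$.

*Dimension three.* Take $b=2$, $\theta=1$, and $\gamma\ge1/2$. Splitting the series at $2^ju=1$ gives

$$G(u)\ge\frac1{4(1-2^{\gamma-1})}-\frac1{1-2^{-1/2}}.$$

This tends to infinity as $\gamma\uparrow1$, whereas $\lambda\le2^{-1/4}$. For $v=(1,Z+XY,X)$ and $q=(XY-Z,1,-2Y)$, we have

$$\langle v(s),q(t)\rangle=P(s,t)+(X(s)-X(t))(Y(s)-Y(t)).$$

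By (22), inequality (20) holds when $\gamma$ is close enough to $1$. Adding zero coordinates covers every $n\ge3$.

*Large dimension.* Let $\gamma$ be small and $\log b=4\gamma^{-1}\log(1/\gamma)$, so that $\lambda=\gamma^2$. Summing geometric series gives $|G|\le4$. On $[1,\infty)$, the terms of $G$ with $j\ge1$ have absolute sum at most $2\gamma^4$, and the sum of the other terms is $4$-Lipschitz. Therefore

$$|G(u)-G(\tilde u)|\le4|u-\tilde u|+4\gamma^4\qquad(u,\tilde u\ge1).\tag{23}$$

If $\log\theta$ is uniform on $[0,\log b]$, then for every $u>0$,

$$\mathbb E\,G(\theta u)=\frac1{\log b}\int_0^\infty\frac{\sin x}{x^{1+\gamma}}\,dx=\frac{\Gamma(1-\gamma)\sin(\pi\gamma/2)}{\gamma\log b}\ge\frac1{\log b}.$$

Draw $N=\lceil400\log^3b\rceil$ independent copies $\theta_i$. By Hoeffding's inequality, for each $u$ the average $N^{-1}\sum_iG(\theta_iu)$ falls below $1/(2\log b)$ with probability at most $\exp(-N/(128\log^2b))<b^{-3}$. Some choice therefore succeeds at all points of a $b^{-2}$-net of $[1,b]$ with at most $b^3$ points.

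By (23) and $G(bu)=G(u)$, this average is at least $1/(2\log b)-4/b-4\gamma^4$ for all $u>0$. For small $\gamma$, (22) now gives $\sum_iP_i(s,t)\ge Nu^\gamma/(4\log b)$, where $P_i$ corresponds to $\theta_i$. This sum equals $\langle v(s),q(t)\rangle$ for

$$v=\Big(1,\sum_iZ_i,Y_1,X_1,\dots,Y_N,X_N\Big),\qquad q=\Big(-\sum_iZ_i,1,X_1,-Y_1,\dots,X_N,-Y_N\Big).$$

If $\gamma=20n^{-1/3}\log n$ and $n$ is large, then $\log b\le n^{1/3}/15$, so $2N+2\le n$. Add zero coordinates as needed. □

**Theorem 13.** *Let $n\ge3$ and $\varepsilon>0$, and let $\gamma_n<1$ be as in Lemma 12. There is a Lipschitz function on $\mathbb R^n$ for which $m_\varepsilon$ does not have locally bounded variation, and $\alpha(m_\varepsilon,x)\le\gamma_n$ on a set of positive measure. In particular, $m_\varepsilon$ is not differentiable on that set.*

*Proof.* By scaling, we may take $\varepsilon=1$. Use $v,q,\gamma,c$ from Lemma 12, and put $V=\max|v|$ and $\rho=1/(2V)$.

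Construct a Cantor set $F\subset[0,1]$ by removing, at step $k\ge1$, the open middle interval of length $u_k=2^{-k}(k+1)^{-2}$ from each of the $2^{k-1}$ remaining intervals. The total length removed is less than $1/2$. So $F$ has positive measure in every remaining interval, and each point of $F$ is within $2^{1-k}$ of the midpoint of a gap of step $k$.

For a gap $(l,r)$ of length $u$ and midpoint $s$, take the centers $z=(s\pm1,\zeta)$ with $\zeta\in u\mathbb Z^{n-1}$. Set $w_z=q(l)$ for the plus sign and $w_z=-q(r)$ for the minus sign. Define

$$\psi_z(y)=\Big(\min\big\{\langle w_z-e_1,y-z\rangle,\ \rho(u/4-|y-z|)\big\}\Big)_+,\qquad f(y)=y_1+\sum_z\psi_z(y),$$

where the sum runs over the centers of all gaps. The functions $\psi_z$ are nonnegative, uniformly Lipschitz, and supported in the disjoint balls $z+(u/4)B$. Hence $f$ is Lipschitz.

Almost everywhere on the ball of $z$, we have $\nabla f\in(e_1+\rho B)\cup\{w_z\}$. Outside the balls, $f(y)-y_1$ takes its minimum value, so $\nabla f=e_1$ wherever it exists. Moreover, $\nabla f=w_z$ on an open set with $z$ in its closure, so $w_z\in\partial f(z)$.

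Suppose first that $x_1\in F$. Gaps with lengths tending to zero accumulate at $x_1$. The corresponding centers accumulate at both $x+e_1$ and $x-e_1$. Closedness of the graph of $\partial f$ gives $q(x_1)\in\partial f(x+e_1)$ and $-q(x_1)\in\partial f(x-e_1)$. Thus

$$m_1(x)=0\qquad(x_1\in F).\tag{24}$$

Suppose next that $x_1$ lies in a gap $(l,r)$ of length $u$ and midpoint $s$. The ball $x+B$ lies in the open slab $l-1<y_1<r+1$. Almost every gradient in this slab belongs to $e_1+\rho B$, or equals $q(l')$ with $l'\le l$, or equals $-q(r')$ with $r'\ge r$. By (20) and $v_1\equiv1$, all these vectors have inner product at least $\min\{1/2,c(u/2)^\gamma\}$ with $v(s)$. Therefore

$$m_1(x)\ge c'u^\gamma\qquad(l<x_1<r),\tag{25}$$

where $c'>0$ is independent of the gap.

Since $u_k=2^{-k+o(k)}$, (24) and (25) give $\alpha(m_1,x)\le\gamma$ on $F\times\mathbb R^{n-1}$. On every line parallel to $e_1$, they also show that the essential variation of $m_1$ over $0<x_1<1$ is at least $2^{k-1}c'u_k^\gamma$ for every $k$. This quantity tends to infinity. □

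## 6. Conclusions

In this paper, we have replaced the inner semicontinuity asserted in [5] by a sharp almost everywhere statement. The Goldstein subdifferential of a locally Lipschitz function has Hölder exponent at least $2/(n+1)$ at almost every point, and the sets with smaller exponents obey (7). For $n\ge2$, one convex function shows that none of these bounds can be improved. For the stationarity measure, almost every radius is regular, and every radius is regular for every function exactly when $n\le2$.

One quantitative question remains open. Since $\alpha(m_\varepsilon,x)\ge\alpha(K_\varepsilon,x)$, the best almost everywhere exponent for $m_\varepsilon$ that is valid at all radii is at least $2/(n+1)$. By Theorem 13, it is less than $1$ for $n\ge3$ and at most $20n^{-1/3}\log n$ for large $n$. We have not determined its exact value in these dimensions.
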